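# SHARP LAST-ITERATE CONSTANTS OF PARALLEL SPLITTING METHODS FOR SEPARABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tao proposed two kinds of parallel splitting methods for convex programs with $m$ linearly coupled blocks and proved an ergodic $O(1/t)$ rate for both. We determine the exact asymptotic worst case of their last iterates, for fixed admissible parameters and over problems of all dimensions that have a KKT point. The second method has a parameter $\eta>(m+1)/2$. With unit step size and initial distance $R$, its worst squared residual is $(1+o(1))\eta R^2/(\mathrm e t)$ on convex programs, but $(1+o(1))\eta^2R^2/(\mathrm e t)$ on separable monotone inclusions. Hence every analysis based on monotonicity alone loses a factor that grows at least linearly with $m$. With matched penalties and parameters near their lower limits, the second method has the better last iterate on convex programs and the worse ergodic average. Its last-iterate constant then approaches a value within a factor $1+1/m$ of the best possible in a three-parameter family containing both methods.

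**Key words:** *convex programming, parallel splitting, last iterate, lower bound, monotone inclusion*

**Mathematics Subject Classification:** *90C25, 90C33, 65K05*

## 1 Introduction

Let $m\ge2$. We study the model

$$\min\Big\{\theta(u)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Au=\sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\},\tag{1.1}$$

in which $u=(x_1,\dots,x_m)$, each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $\mathcal X_i$ is closed and convex. A Karush–Kuhn–Tucker (KKT) point is assumed to exist.

Tao [12] introduced four methods for (1.1) whose $m$ subproblems can be solved simultaneously. All four are cases of the recursion

$$\begin{cases}\pi^k=\mu^k-\frac1\eta H(Au^k-b),\\[2pt] \tilde x_i^k=\arg\min\big\{\theta_i(x_i)-(\pi^k)^\top A_ix_i+\frac12\|x_i-x_i^k\|_{D_i}^2\ \big|\ x_i\in\mathcal X_i\big\},\quad i=1,\dots,m,\\[2pt] u^{k+1}=u^k+\alpha(\tilde u^k-u^k),\\[2pt] \mu^{k+1}=\mu^k-\frac{\alpha}{\eta^2}H(A\tilde u^k-b),\end{cases}\tag{1.2}$$

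with positive definite matrices $H$ and $D_i\succeq r_iA_i^\top HA_i$.

- **Algorithm 1** has $\alpha=\eta=1$ and $\sum_i1/r_i<1$. Its multiplier is $\mu^k$.
- **Algorithm 2** has $r_i=1$, $0<\alpha\le1$ and $\eta>(m+1)/2$. Its multiplier is $\pi^k$.

Each comes in a version (a), with $D_i=r_iA_i^\top HA_i$, and a version (b), with $D_i$ a multiple of the identity.

The rates proved in [12] concern averages of the points $\tilde u^k$. The methods were designed, however, to preserve the low rank of these points, and averaging can destroy it [11]. This leads to the following question. How good are the last iterates of the two algorithms, and what does Algorithm 2 pay for its very short multiplier step $1/\eta^2$?

The dependence on $t$ is well understood for related methods. He and Yuan [10] used the monotonicity of successive steps to obtain an $O(1/t)$ bound on the squared residual of the alternating direction method of multipliers. Examples in [5, 6] show that this order is tight, although accelerated variants improve it [5, 11]. For the proximal point algorithm, Gu and Yang [8] found the exact bound, which is asymptotic to $1/(\mathrm et)$.

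When $\alpha=1$, scheme (1.2) is a proximal Jacobian method with damping factor $1/\eta$, for which Deng et al. [7] proved an $o(1/t)$ rate on each fixed problem. It is also the method of Chambolle and Pock [4] with extrapolation parameter $\eta$, whose convergence for large extrapolation is established in [2]. For Algorithm 1 with $r_i\equiv r$, He, Ma and Yuan [9] relaxed the condition $r>m$ to the optimal $r>3m/4$. We know of no earlier result that gives the sharp dependence of the last iterate on $\eta>1$.

Our first contribution is this dependence, including the constant. Let $R$ be the initial distance to a KKT point in the norm used in [12]. For fixed parameters of either algorithm, the worst squared residual at iteration $t$ is asymptotic to

$$\frac{\eta^2R^2}{\mathrm e\,\alpha(1+\eta-\alpha)\,t}\quad\text{on convex programs},\qquad \frac{\eta^2R^2}{\mathrm e\,\alpha(2-\alpha)\,t}\quad\text{on monotone inclusions}.\tag{1.3}$$

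The worst case is taken over all dimensions, separately for each $t$. It is the same for the constraint violation and for the full KKT residual. We also give an explicit bound valid for every $t$.

A gap between convex and monotone problems is classical for the proximal point algorithm in minimization [3]. It disappears for Algorithm 1, where the two expressions in (1.3) agree. For Algorithm 2 with $\alpha=1$ they differ by the factor $\eta$. The reason is that this method damps multiplier motion much more strongly than primal motion. A monotone operator can confine the motion to the primal variables until the last moment. We prove that convexity forces the two kinds of motion to balance.

Our second contribution concerns how far the methods can be improved. The dependence of the ergodic residual on $\eta$ cannot be removed by reweighting the iterates. With matched penalties and parameters near their lower limits, averages and last iterates rank the two algorithms in opposite orders. Moreover, no convergent choice of $(r,\alpha,\eta)$ improves the limiting last-iterate constant of Algorithm 2 by more than a factor $1+1/m$.

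Section 2 fixes the notation, and Section 3 proves the balance property. Upper bounds are derived in Section 4 and matching examples in Section 5. Section 6 compares the algorithms, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Optimality Conditions and Residuals

Let $\mathcal T_i$ be the sum of $\partial\theta_i$ and the normal cone operator of $\mathcal X_i$. A KKT point $(u^*,\lambda^*)$ of (1.1) solves

$$A_i^\top\lambda^*\in\mathcal T_i(x_i^*)\quad(i=1,\dots,m),\qquad Au^*=b.\tag{2.1}$$

We call (2.1) a *monotone problem* when the $\mathcal T_i$ are arbitrary maximal monotone operators. The second line of (1.2) is then read as

$$A_i^\top\pi^k-D_i(\tilde x_i^k-x_i^k)\in\mathcal T_i(\tilde x_i^k).\tag{2.2}$$

Unless stated otherwise, the parameters are fixed and satisfy

$$0<\alpha\le1\le\eta,\qquad r_i>0,\qquad \varrho:=\sum_{i=1}^m\frac1{r_i}<(2-\alpha)(2\eta-\alpha).\tag{2.3}$$

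Both algorithms meet this condition. With $D=\operatorname{diag}(D_1,\dots,D_m)$, put

$$R^2=\|u^0-u^*\|_D^2+\eta^2\|\mu^0-\lambda^*\|_{H^{-1}}^2.$$

In the notation of [12], this equals $\|w^0-w^*\|_{G_r}^2$ for Algorithm 1a and $\|w^0-w^*\|_P^2$ for Algorithm 2a. We measure accuracy by

$$\rho_k=\|A\tilde u^k-b\|_H,\qquad \varepsilon_k=\big(\rho_k^2+\eta^2\|u^k-\tilde u^k\|_D^2\big)^{1/2}.$$

Thus $\rho_k$ is the constraint violation. By (2.2), $\varepsilon_k$ is the norm of a residual of the whole system (2.1) at $(\tilde u^k,\pi^k)$.

**Definition 2.1.** A *convex* (respectively *monotone*) *instance* consists of a convex (respectively monotone) problem with $m$ blocks of any dimensions, matrices $H$ and $D_i$ as in (1.2), a starting point, and a solution of (2.1) with $R>0$.

### 2.2 Normalized Variables

Let $B=\eta^{-1}H^{1/2}AD^{-1/2}$, and define

$$v^k=\tfrac1RD^{1/2}(u^k-u^*),\qquad q^k=\tfrac\eta RH^{-1/2}(\mu^k-\lambda^*),$$

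$$y^k=\tfrac1RD^{1/2}(\tilde u^k-u^*),\qquad p^k=\tfrac\eta RH^{-1/2}(\pi^k-\lambda^*).$$

Then (1.2) becomes

$$\begin{aligned}p^k&=q^k-\eta Bv^k,& g^k&:=B^\top p^k-(y^k-v^k)\in\mathcal T(y^k),\\ v^{k+1}&=v^k+\alpha(y^k-v^k),\qquad& q^{k+1}&=q^k-\alpha By^k,\end{aligned}\tag{2.4}$$

where

$$\mathcal T(y)=R^{-1}D^{-1/2}\big((\mathcal T_1\times\dots\times\mathcal T_m)(u^*+RD^{-1/2}y)-A^\top\lambda^*\big).$$

This operator is monotone and $0\in\mathcal T(0)$. For a convex instance, $\mathcal T=\partial f$, where

$$f(y)=R^{-2}\big(\theta(u)-\theta(u^*)-(\lambda^*)^\top(Au-b)\big)\quad\text{if }u=u^*+RD^{-1/2}y\in\textstyle\prod_i\mathcal X_i,$$

and $f(y)=+\infty$ otherwise. In particular $f\ge f(0)=0$.

Write $z^k=(v^k,q^k)$, $\tilde z^k=(y^k,p^k)$ and $d^k=(d_1^k,d_2^k)=z^{k+1}-z^k$. Then $\|z^0\|=1$, and (2.4) gives

$$d_1^k=-\alpha(g^k-B^\top p^k),\quad d_2^k=-\alpha By^k,\quad \tilde z^k=z^k+Md^k,\quad M=\frac1\alpha\begin{pmatrix}I&0\\ \eta B&\eta I\end{pmatrix}.\tag{2.5}$$

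The residuals are

$$\rho_k=\frac{\eta R}{\alpha}\|d_2^k\|,\qquad\varepsilon_k=\frac{\eta R}\alpha\|d^k\|.\tag{2.6}$$

We use the constants

$$\kappa_1=\frac{2-\alpha}\alpha,\quad\kappa_2=\frac{2\eta-\alpha}\alpha,\quad\bar\kappa=\frac{\kappa_1+\kappa_2}2=\frac{1+\eta-\alpha}\alpha,\quad\gamma=1-\sqrt{\frac{\varrho}{(2-\alpha)(2\eta-\alpha)}}.$$

By (2.3), $1\le\kappa_1\le\kappa_2$ and $0<\gamma<1$. For $d=(d_1,d_2)$ and $d'=(d_1',d_2')$, set

$$|d|_*^2=\kappa_1\|d_1\|^2+\kappa_2\|d_2\|^2,\qquad[d,d']=\langle d_1,d_1'\rangle-\langle d_2,d_2'\rangle,$$

$$Q(d)=2\langle d,Md\rangle-\|d\|^2=|d|_*^2+\frac{2\eta}\alpha\langle Bd_1,d_2\rangle.\tag{2.7}$$

**Lemma 2.2.** *For all $d$ and $d'$,*

$$Q(d)\ge\gamma|d|_*^2\ge\gamma\|d\|^2,\qquad \big|[d',Md]\big|\le2|d'|_*|d|_*.$$

*Proof.* The Cauchy–Schwarz inequality gives $\|Au\|_H^2\le\varrho\sum_ir_i\|A_ix_i\|_H^2\le\varrho\|u\|_D^2$. Hence $\frac\eta\alpha\|B\|\le(1-\gamma)\sqrt{\kappa_1\kappa_2}$, which proves the first assertion. Since $1/\alpha\le\kappa_1$ and $\eta/\alpha\le\kappa_2$, the diagonal and off-diagonal parts of $M$ each contribute at most $|d'|_*|d|_*$ to the second. □

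## 3 Properties of the Iterates

### 3.1 Consequences of Monotonicity

The following estimates are of a standard type; compare [7, 10]. Put

$$s_{kj}=\alpha\langle g^j-g^k,y^j-y^k\rangle\ge0.$$

**Lemma 3.1.** *For every monotone instance,*

$$\|z^k\|^2-\|z^{k+1}\|^2=Q(d^k)+2\alpha\langle g^k,y^k\rangle\ge Q(d^k),\tag{3.1}$$

$$\|z^j-z^k\|^2-\|z^{j+1}-z^{k+1}\|^2=Q(d^j-d^k)+2s_{kj}.\tag{3.2}$$

*In particular, $\|z^k\|\le1$ and $\|d^k\|$ is nonincreasing. Moreover,*

$$\sum_{k\ge0}|d^k|_*^2\le\frac1\gamma,\qquad\sum_{k\ge n}|d^{k+j}-d^k|_*^2\le\frac{j^2\|d^n\|^2}\gamma,\tag{3.3}$$

$$\|d^n\|^2\le\frac1{\gamma(n+1)},\qquad|d^n|_*^2\le\frac2\gamma\|d^n\|.\tag{3.4}$$

*Proof.* By (2.5), $\langle d^j-d^k,\tilde z^j-\tilde z^k\rangle=-s_{kj}$, because the terms containing $B$ cancel. Expanding the left side of (3.2) and substituting $z=\tilde z-Md$ proves (3.2). Comparison with the zero sequence gives (3.1) in the same way. Taking $j=k+1$ in (3.2) shows that $\|d^k\|$ is nonincreasing.

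Summing (3.1) and (3.2), and using $\|z^{n+j}-z^n\|\le j\|d^n\|$, gives (3.3). The first bound in (3.4) follows. The second follows from $Q(d^n)\le\|z^n\|^2-\|z^{n+1}\|^2\le2\|d^n\|$. □

### 3.2 A Consequence of Convexity

Along the saddle-point flow of [1], the derivative of the Lagrangian is the squared dual speed minus the squared primal speed. We need a discrete version for iterates that are far apart. Using subgradient inequalities at many time lags is an idea familiar from the multipliers of Zames and Falb [13].

**Lemma 3.2.** *For a convex instance, let $L_k=\alpha\big(f(y^k)-\langle p^k,By^k\rangle\big)$. Then*

$$\big|2(L_j-L_k)+[d^k+d^j,\tilde z^j-\tilde z^k]\big|\le s_{kj},\qquad|L_k|\le\frac5\gamma\|d^k\|.\tag{3.5}$$

*Proof.* By (2.5), the expression inside the first absolute value equals

$$\alpha\big(2f(y^j)-2f(y^k)-\langle g^k+g^j,y^j-y^k\rangle\big).$$

The first claim follows from $\langle g^k,y^j-y^k\rangle\le f(y^j)-f(y^k)\le\langle g^j,y^j-y^k\rangle$.

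Next, $0\le f(y^k)\le\langle g^k,y^k\rangle$ gives $\langle d_2^k,p^k\rangle\le L_k\le-\langle d_1^k,y^k\rangle$. Each end has the form $-[d',z^k+Md^k]$, with $d'=(0,d_2^k)$ or $d'=(d_1^k,0)$. Lemma 2.2 and (3.4) yield $|L_k|\le\|d^k\|+2|d^k|_*^2\le5\|d^k\|/\gamma$. □

Define

$$\Gamma_j(n)=\sum_{k\ge n}[d^k,d^{k+j}].$$

The series converges absolutely by (3.3). It is the difference between the correlations of the primal steps and of the multiplier steps at lag $j$.

**Theorem 3.3.** *For every convex instance and all integers $n\ge0$ and $h\ge1$,*

$$\Big|\frac1h\sum_{j=0}^{h-1}\Gamma_j(n)\Big|\le\frac8\gamma\|d^n\|+(h-1)\|d^n\|^2.\tag{3.6}$$

*Proof.* We sum the first inequality of (3.5), with $j=k+h$, over $k\ge n$. Three estimates are needed. Since $L_k\to0$,

$$\Big|\sum_{k\ge n}2(L_{k+h}-L_k)\Big|\le\frac{10h}\gamma\|d^n\|.$$

By (3.2) and $\|z^{n+h}-z^n\|\le2$,

$$\sum_{k\ge n}s_{k,k+h}\le\tfrac12\|z^{n+h}-z^n\|^2\le h\|d^n\|.$$

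By Lemma 2.2, (3.3) and the Cauchy–Schwarz inequality,

$$\sum_{k\ge n}\big|[d^k+d^{k+h},M(d^{k+h}-d^k)]\big|\le\frac{4h}\gamma\|d^n\|.$$

Since $\tilde z^k=z^k+Md^k$, it follows that

$$\Sigma:=\sum_{k\ge n}[d^k+d^{k+h},z^{k+h}-z^k]\quad\text{satisfies}\quad|\Sigma|\le\frac{15h}\gamma\|d^n\|.$$

Writing $z^{k+h}-z^k=\sum_{i<h}d^{k+i}$, we find

$$\Sigma=\sum_{j=0}^{h-1}\Gamma_j(n)+\sum_{i=0}^{h-1}\Gamma_{h-i}(n+i).$$

Now $|\Gamma_{h-i}(n+i)-\Gamma_{h-i}(n)|\le i\|d^n\|^2$. Also, $|\Gamma_h(n)-\Gamma_0(n)|\le h\|d^n\|/\gamma$ by (3.3). Consequently

$$2\Big|\sum_{j=0}^{h-1}\Gamma_j(n)\Big|\le\frac{16h}\gamma\|d^n\|+\frac{h(h-1)}2\|d^n\|^2,$$

which implies (3.6). □

## 4 Convergence Rate

### 4.1 An Explicit Bound

The case $h=1$ of Theorem 3.3 already gives the correct order in $\eta$.

**Theorem 4.1.** *Under (2.3), every convex instance satisfies, for all $t\ge0$,*

$$\varepsilon_t\le\frac{2\eta R}{\sqrt{\gamma\alpha(2\eta-\alpha)(t+1)}}+\frac{32\,\eta R}{\gamma\alpha(t+1)}.$$

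*Proof.* By (3.6) and (3.3),

$$\sum_{k\ge n}\|d^k\|^2=\Gamma_0(n)+2\sum_{k\ge n}\|d_2^k\|^2\le\frac8\gamma\|d^n\|+\frac2{\gamma\kappa_2}.$$

Put $a_k=\gamma(k+1)\|d^k\|$. Given $k\le t$, take $n=\lfloor k/2\rfloor$. The sum on the left is at least $\frac{k+1}2\|d^k\|^2$, and $k+1\le2(n+1)$. Hence

$$a_k^2\le32a_n+4\gamma(t+1)/\kappa_2.$$

Applying this where $a_k$ is largest gives $\max_{k\le t}a_k\le32+2\sqrt{\gamma(t+1)/\kappa_2}$. Now use (2.6). □

**Remark 4.2.** For Algorithm 2 with $\alpha=1$ and $\eta=m+\frac12$, we have $\gamma=1-2^{-1/2}$. Thus $\varepsilon_t\le CR(\sqrt{m/t}+m/t)$ for $t\ge1$, with an absolute constant $C$. The objective is controlled as well. Indeed, (3.1) gives $0\le\alpha f(y^t)\le\|d^t\|$, so that under (2.3)

$$|\theta(\tilde u^t)-\theta(u^*)|\le\big(R/\eta+\|\lambda^*\|_{H^{-1}}\big)\varepsilon_t.$$

### 4.2 The Asymptotic Constant

In this subsection, $\kappa=\bar\kappa$ for convex instances and $\kappa=\kappa_1$ for monotone instances. Fix $\delta\in(0,\frac12)$ and, for large $t$, put

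$$n_0=\lceil\delta t\rceil,\qquad h=\lceil t^{1/3}\rceil,\qquad\Delta_j^k=d^{k+j}-d^k.$$

Constants in $O(\cdot)$ depend only on $\alpha,\eta,\gamma,\delta$, and not on the instance. By Lemma 3.1,

$$\sup_{k\ge n_0}\|d^k\|=O(t^{-1/2}),\qquad\sum_{k\ge n_0}\|d^k\|^2=O(1),\qquad\sum_{k\ge n_0}\|\Delta_j^k\|^2=O(j^2/t).\tag{4.1}$$

**Lemma 4.3.** *For every finite interval of integers $I\subset[n_0,\infty)$,*

$$\sum_{k\in I}\big(Q(d^k)-\kappa\|d^k\|^2\big)\ge-O(t^{-1/2}),\tag{4.2}$$

$$\frac1h\sum_{j=0}^{h-1}\sum_{k\in I}\big(Q(\Delta_j^k)-\kappa\|\Delta_j^k\|^2\big)\ge-O(t^{-1/2}).\tag{4.3}$$

*Proof.* We first remove the cross term in (2.7). From $d_2^k=-\alpha Bv^k-Bd_1^k$ we obtain

$$Bd_1^{k+1}=(1-\alpha)Bd_1^k-(d_2^{k+1}-d_2^k).$$

Let $X^2=\sum_{k\ge n_0}\|Bd_1^k\|^2<\infty$. The triangle inequality, $\|B\|\le2$ and (4.1) give $X\le(1-\alpha)X+O(t^{-1/2})$. Hence $X=O(t^{-1/2})$. By the Cauchy–Schwarz inequality, replacing $Q$ by $|\cdot|_*^2$ changes the left sides of (4.2) and (4.3) by $O(t^{-1/2})$. Since $|d|_*^2\ge\kappa_1\|d\|^2$, the monotone case is proved.

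In the convex case we use

$$|d|_*^2-\bar\kappa\|d\|^2=-\tfrac12(\kappa_2-\kappa_1)[d,d].$$

For $n\ge n_0$, Theorem 3.3 gives $\Gamma_0(n)=O(t^{-1/2})$. It also shows that the mean over $0\le j<h$ of

$$\sum_{k\ge n}[\Delta_j^k,\Delta_j^k]=\Gamma_0(n)+\Gamma_0(n+j)-2\Gamma_j(n)$$

is $O(t^{-1/2}+h/t)=O(t^{-1/2})$. A sum over $I$ is a difference of two such tails, which completes the proof. □

**Theorem 4.4.** *Under (2.3),*

$$\limsup_{t\to\infty}\ t\cdot\sup\|d^t\|^2\le\frac1{\mathrm e\kappa},$$

*where the supremum is over convex instances with $\kappa=\bar\kappa$, or over monotone instances with $\kappa=\kappa_1$.*

*Proof.* Let $N=t-h$, $\ell=N-n_0$, $E_k=\|z^k\|^2$ and $U_k=\kappa\ell\|d^k\|^2$. For $n_0\le n<N$, inequalities (3.1) and (4.2) give

$$E_n\le1-\frac1\ell\sum_{k=n_0}^{n-1}U_k+O(t^{-1/2}).\tag{4.4}$$

We next bound the decrease of $U_k$ from below. Let $I=\{n,\dots,N-1\}$ and $0\le j<h$. Since $Q$ is a positive definite quadratic form, $Q(\Delta_j^k)\le j\sum_{i<j}Q(\Delta_1^{k+i})$. Thus (3.2) gives

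$$\sum_{k\in I}Q(\Delta_j^k)\le j^2\big(\|d^n\|^2-\|d^t\|^2\big).\tag{4.5}$$

On the other hand,

$$-\langle\Delta_j^k,z^k\rangle=\langle d^k,z^k\rangle-\langle d^{k+j},z^{k+j}\rangle+\sum_{i=0}^{j-1}\langle d^{k+j},d^{k+i}\rangle.$$

When summed over $I$, the first two terms telescope to $O(jt^{-1/2})$. For each $i<j$, the quantities

$$\langle d^{k+j},d^{k+i}\rangle-\|d^k\|^2=\langle\Delta_j^k,d^{k+i}\rangle+\langle d^k,\Delta_i^k\rangle$$

sum over $I$ to $O(jt^{-1/2})$, by (4.1). Therefore

$$-\sum_{k\in I}\langle\Delta_j^k,z^k\rangle=j\sum_{k\in I}\|d^k\|^2+O(j^2t^{-1/2}).$$

Put $\nu=1/(\kappa\ell)$. Expanding $\sum_{k\in I}\|\Delta_j^k+j\nu z^k\|^2\ge0$ now gives

$$\sum_{k\in I}\|\Delta_j^k\|^2\ge j^2\Big(2\nu\sum_{k\in I}\|d^k\|^2-\nu^2\sum_{k\in I}E_k-O(ht^{-3/2})\Big).\tag{4.6}$$

Insert (4.5) and (4.6) into (4.3). Divide by $\frac1h\sum_{j<h}j^2$, which has order $h^2$, and multiply by $\kappa\ell$. The resulting error is $O(ht^{-1/2}+t^{1/2}h^{-2})=O(t^{-1/6})$, and we obtain

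$$U_t\le U_n-\frac1\ell\sum_{k=n}^{N-1}(2U_k-E_k)+O(t^{-1/6}).\tag{4.7}$$

For $0\le\tau<1$, let $U(\tau)$ and $E(\tau)$ be the values of $U_k$ and $E_k$ at $k=n_0+\lfloor\tau\ell\rfloor$. Both functions are $O(1)$. So (4.4) and (4.7) give, uniformly in $\tau$,

$$E(\tau)\le1-\int_0^\tau U+O(t^{-1/6}),\qquad U_t\le U(\tau)-\int_\tau^1(2U-E)+O(t^{-1/6}).$$

We combine these using weights that play the role of the dual certificate in [8]. Let

$$\phi(\tau)=\tau\mathrm e^\tau,\qquad\psi(\tau)=(1-\tau)\mathrm e^\tau=\int_\tau^1\phi=\phi'(\tau)-2\phi(\tau).$$

Integrating the first inequality against $\phi$ and the second against $\phi'$ yields

$$\int_0^1\phi E\le1-\int_0^1\psi U+O(t^{-1/6}),\qquad \mathrm e\,U_t\le\int_0^1\psi U+\int_0^1\phi E+O(t^{-1/6}).$$

Hence $\mathrm e\kappa\ell\|d^t\|^2\le1+O(t^{-1/6})$ for all instances in the class. Since $\ell/t\to1-\delta$ and $\delta$ is arbitrary, the theorem follows. □

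## 5 Lower Bounds

All our examples have $H=I$, $A_i^\top A_i=I$ and $D_i=r_iI$. They therefore apply to versions (a) and (b) alike.

### 5.1 The Last Iterate on Convex Programs

Suppose that $f=0$ and that $B$ has the singular value $\sqrt\sigma>0$. The corresponding right and left singular vectors span a plane that is invariant under (2.4). On this plane, $z^{k+1}=T_\sigma z^k$, where

$$T_\sigma=\begin{pmatrix}1-\alpha\eta\sigma&\alpha\sqrt\sigma\\-\alpha\sqrt\sigma(1-\eta\sigma)&1-\alpha\sigma\end{pmatrix},\qquad\det T_\sigma=1-\alpha^2\bar\kappa\sigma.\tag{5.1}$$

Every sufficiently small $\sigma>0$ occurs. To see this, take $\theta_i=0$, $\mathcal X_i=\mathbb R$ and $b=0\in\mathbb R^m$. Let $A_i=e_i$ for $i\ne2$ and $A_2=e_1\cos\varphi+e_2\sin\varphi$, where the $e_i$ are the coordinate vectors. The least singular value of $B$ is continuous in $\varphi$, zero at $\varphi=0$, and positive at $\varphi=\pi/2$.

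**Lemma 5.1.** *Let $\alpha,\eta,r_i>0$ and $\bar\kappa>0$; condition (2.3) is not required. For each large $t$ there is a convex instance with*

$$\|d_2^t\|^2=\frac{1+o(1)}{\mathrm e\bar\kappa t}.$$

*Proof.* Choose $\alpha^2\sigma=1/(\bar\kappa t)$, and write $T_\sigma=\frac12(\operatorname{tr}T_\sigma)I+\alpha\sqrt\sigma J_\sigma$. The matrix $J_\sigma$ has zero trace and tends to $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

Let $c=\sqrt{\det J_\sigma}$, and let $W$ have columns $e_1$ and $-J_\sigma e_1/c$. Then $W\to I$ and $W^{-1}J_\sigma W=cJ$. Hence $W^{-1}T_\sigma W$ is a multiple of a rotation. Both singular values of $T_\sigma^t$ are therefore

$$(1+o(1))(\det T_\sigma)^{t/2}=\mathrm e^{-1/2}+o(1).$$

Choose the unit vector $z^0$ so that $z^t=(v^t,0)$. Then $|v^t|\to\mathrm e^{-1/2}$ and $d_2^t=-\alpha\sqrt\sigma(1-\eta\sigma)v^t$. □

### 5.2 The Last Iterate on Monotone Problems

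The next example superposes rotations with nearly equal frequencies. Their contributions to the constraint violation cancel during most of the run and come into phase at iteration $t$.

**Lemma 5.2.** *Assume (2.3) and $r_1=r_2$. For each large $t$ there is a monotone instance, with linear skew-symmetric operators $\mathcal T_i$, such that*

$$\|d_2^t\|^2=\frac{1+o(1)}{\mathrm e\kappa_1t}.$$

*Proof.* Let

$$n=\lceil t^{1/4}\rceil,\qquad\omega=(\kappa_1t)^{-1/2},\qquad\omega_j=\omega+2\pi j/t\quad(j=1,\dots,n).$$

Regard $\mathbb C^n$ as a real Euclidean space. Put $K=\operatorname{diag}(\mathrm i\omega_1,\dots,\mathrm i\omega_n)$ and $a=n^{-1/2}(1,\dots,1)$, and let $\Pi$ be the orthogonal projection onto $\mathbb Ra$. Since $K$ is skew-symmetric, in the decomposition $a^\perp\oplus\mathbb Ra$ it has the form

$$K=\alpha\begin{pmatrix}S&-B_0^\top\\B_0&0\end{pmatrix},\qquad S^\top=-S,\qquad\|B_0\|=O(t^{-1/2}).$$

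We first realize these data as an instance. Write $r=r_1=r_2$, $G=\eta\sqrt{r/2}\,B_0$ and $C=(I-G^\top G)^{1/2}$. Take

$$A_1=\begin{pmatrix}G\\C\end{pmatrix},\qquad A_2=\begin{pmatrix}G\\-C\end{pmatrix},\qquad\mathcal T_1=\mathcal T_2=rS,\qquad b=0.$$

Each further block is a scalar with $\mathcal T_i=0$ and its own constraint $x_i=0$. It starts at zero, as does its multiplier. The origin solves (2.1). The states

$$x_1=x_2=v/\sqrt{2r},\qquad\mu=(q/\eta,0)$$

form an invariant subspace. On it, (1.2) is (2.4) with $B=B_0$ and $g^k=Sy^k$.

By (2.5), $d^k=-K(z^k+Md^k)$. Thus $z^{k+1}=Tz^k$, where

$$T=I-(I+KM)^{-1}K=I-K+KMK+O(t^{-3/2}).$$

Lemma 3.1 gives $\|T\|\le1$. We compare $T$ with

$$T_0=\mathrm e^{-1/(2t)}\exp(-K)=I-K+\tfrac12K^2-\tfrac1{2t}I+O(t^{-3/2}).$$

We have $M=\frac1\alpha I+\frac{\eta-1}\alpha\Pi+O(t^{-1/2})$ and $K^2=-\omega^2I+O(t^{-5/4})$. Also $(\frac1\alpha-\frac12)\omega^2=\frac1{2t}$. It follows that

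$$T-T_0=\frac{\eta-1}\alpha K\Pi K+O(t^{-5/4}).\tag{5.2}$$

Take the unit vector $z^0=\exp(tK)(\mathrm ia)$. For $0\le k<t$,

$$\|\Pi KT_0^kz^0\|\le\Big|\frac1n\sum_{j=1}^n\omega_j\cos\big((t-k)\omega_j\big)\Big|\le\omega\Big|\frac1n\sum_{j=1}^n\mathrm e^{2\pi\mathrm ijk/t}\Big|+O(t^{-3/4}).$$

By Parseval's identity, the last absolute value has mean square $1/n$ over $0\le k<t$. Hence $\sum_{k<t}\|\Pi KT_0^kz^0\|=O(t^{3/8})$. Combining this with (5.2) and

$$T^t-T_0^t=\sum_{k<t}T^{t-1-k}(T-T_0)T_0^k,$$

we obtain $z^t=\mathrm e^{-1/2}\,\mathrm ia+O(t^{-1/8})$. Finally,

$$d_2^t=-\langle a,Kz^t\rangle+O(1/t)=\omega\big(\mathrm e^{-1/2}+O(t^{-1/8})\big).\qquad\square$$

We can now state the main result.

**Theorem 5.3.** *Assume (2.3). With suprema over all convex instances,*

$$\lim_{t\to\infty}t\cdot\sup\frac{\rho_t^2}{R^2}=\lim_{t\to\infty}t\cdot\sup\frac{\varepsilon_t^2}{R^2}=\frac{\eta^2}{\mathrm e\,\alpha(1+\eta-\alpha)}.$$

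*Suppose in addition that $\eta=1$ or $r_1=r_2$, as holds for Algorithms 1 and 2 respectively. With suprema over all monotone instances, both limits equal*

$$\frac{\eta^2}{\mathrm e\,\alpha(2-\alpha)}.$$

*Proof.* Since $\rho_t\le\varepsilon_t$, the upper bounds follow from Theorem 4.4 and (2.6). Lemmas 5.1 and 5.2 give the lower bounds. If $\eta=1$, then $\bar\kappa=\kappa_1$ and Lemma 5.1 serves for both classes. □

### 5.3 Averaged Iterates

For comparison, we record the worst case of the ergodic average $\bar u_t=\frac1t\sum_{k<t}\tilde u^k$. Here convexity makes no difference.

**Theorem 5.4.** *Assume (2.3). Over either class of instances,*

$$\lim_{t\to\infty}t\cdot\sup\frac{\|A\bar u_t-b\|_H}R=\frac{2\eta}\alpha.$$

*Moreover, for each $t$ there is a convex instance on which every linear combination $u$ of $\tilde u^0,\dots,\tilde u^t$ has $\|Au-b\|_H=(1+o(1))\eta R/(\alpha t)$.*

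*Proof.* By (2.4),

$$\|A\bar u_t-b\|_H=\frac{\eta R}{\alpha t}\|q^0-q^t\|\le\frac{2\eta R}{\alpha t}.$$

In (5.1), choose $\alpha\sqrt\sigma=\pi/t$ and $z^0=(0,1)$. Then $T_\sigma=I+\frac\pi tJ+O(t^{-2})$, so $T_\sigma^t\to-I$. The bound is thus attained asymptotically.

For the second assertion, take $\theta_i(x_i)=|x_i|$, $\mathcal X_i=\mathbb R$, $A_i=1$ and $b=\eta^2/(\alpha t+\eta)$, and start from zero. Induction gives $\pi^k=b(\alpha k+\eta)/\eta^2\in[0,1]$ and $\tilde u^k=0$ for all $k\le t$. Every linear combination therefore has residual $b$. The KKT point $u^*=(b,0,\dots,0)$, $\lambda^*=1$ gives $R^2=r_1b^2+\eta^2\to\eta^2$. □

## 6 Comparison of the Algorithms

The norms above depend on the parameters, so a comparison needs a common scale. Given a reference matrix $H_0\succ0$, run (1.2) with

$$r_i\equiv r,\qquad H=\frac\eta{\sqrt r}H_0,\qquad D_i=rA_i^\top HA_i,\tag{6.1}$$

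where the $A_i$ have full column rank. Then $R^2=\eta\sqrt r\,R_0^2$, where

$$R_0^2=\sum_{i=1}^m\|A_i(x_i^0-x_i^*)\|_{H_0}^2+\|\mu^0-\lambda^*\|_{H_0^{-1}}^2.$$

The relative error

$$\operatorname{Err}(u):=\frac{\|Au-b\|_{H_0}^2}{R_0^2}=r\,\frac{\|Au-b\|_H^2}{R^2}$$

is now the same function for every choice of $(r,\alpha,\eta)$. Theorems 5.3 and 5.4 give Table 1.

**Table 1:** Asymptotic worst case of Err for $\alpha=1$

| Output and problem class | Algorithm 1, $r>m$ | Algorithm 2, $\eta>\frac{m+1}2$ |
|---|:---:|:---:|
| Average, convex or monotone | $4r/t^2$ | $4\eta^2/t^2$ |
| Last iterate, monotone | $r/(\mathrm et)$ | $\eta^2/(\mathrm et)$ |
| Last iterate, convex | $r/(\mathrm et)$ | $\eta/(\mathrm et)$ |

For $m\ge2$ we have $\frac{m+1}2<m<\frac{(m+1)^2}4$. So, with parameters near their lower limits, Algorithm 1 is better in the first two rows and Algorithm 2 is better in the third. At high accuracy, the ratio of the worst-case iteration counts of Algorithm 2 and Algorithm 1 approaches

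$$\frac{m+1}{2\sqrt m},\qquad\frac{(m+1)^2}{4m},\qquad\frac{m+1}{2m}$$

in the three rows respectively.

Our last result shows that enlarging the parameter range can gain very little in the third row.

**Theorem 6.1.** *Let $r,\alpha,\eta$ be any positive numbers for which the sequence $(u^k,\mu^k)$ generated by (1.2) and (6.1) converges on every convex instance. Then, with the supremum over convex instances,*

$$\liminf_{t\to\infty}\ \mathrm et\cdot\sup\operatorname{Err}(\tilde u^t)\ \ge\ \frac{r\eta^2}{\alpha(1+\eta-\alpha)}\ >\ \frac m2.$$

*Proof.* Take $\theta_i=0$, $\mathcal X_i=\mathbb R$, $A_i=1$ and $b=0$. Then (5.1) applies with $\sigma=m/(r\eta^2)$. Since $\det(T_\sigma-I)=\alpha^2\sigma\ne0$, convergence from every starting point forces $T_\sigma^k\to0$. Hence $|\det T_\sigma|<1$, that is,

$$0<\frac{m\,\alpha(1+\eta-\alpha)}{r\eta^2}<2.$$

This proves the second inequality and shows that $\bar\kappa>0$. The first follows from Lemma 5.1 and (2.6). □

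**Remark 6.2.** The constant of Algorithm 2 approaches $(m+1)/2$, which is within a factor $1+1/m$ of this bound. For Algorithm 1 the constant is at least $r$, even in the enlarged range $r>3m/4$ of [9]. When $m\ge3$, Algorithm 2 with $\alpha=1$ and $(m+1)/2<\eta<3m/4$ thus has a smaller last-iterate constant on convex programs than Algorithm 1 has anywhere in that range.

## 7 Conclusions

We have determined the asymptotic worst-case residuals of the parallel splitting methods of [12]. On convex programs they are attained by systems of linear equations. The short multiplier step of Algorithm 2 slows its ergodic average, and it slows its last iterate on monotone inclusions. On convex programs, the balance between primal and multiplier steps makes its last-iterate constant nearly optimal within the family (1.2), (6.1).

The exact constants refer to $t\to\infty$ with the parameters fixed. They do not describe the early iterations, and for $\alpha=1$ the bound of Theorem 4.1 deteriorates as $\eta$ decreases to $(m+1)/2$. The exact worst case for finite $t$ is not determined here.
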